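# Semi-infinite programs and the KKM property: A short proof of a corrected existence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The basic theorem of Lin and Still asserts that a certain program of semi-infinite type has a nonempty convex feasible set and a minimizer. We show that the statement is false as printed and needs two corrections. Quasiconvexity should be imposed on the lower envelope of the constraints, as it is in the original proof. Moreover, an inclusion is missing from the coercivity condition on the objective. With these corrections we prove all three conclusions directly from the definitions and compactness, without coincidence or maximal element theorems. The minimizer requires neither a quasiconvex objective nor a convex feasible set. We also show that, on a domain with at least two points, the printed feasibility assertion holds for all admissible data exactly when the index mapping is single-valued.

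**Keywords:** Semi-infinite problems, equilibrium constraints, KKM property, quasiconvexity, coercivity.

## 1 Introduction

We study the program

$$\min_x\ h(x)\quad\text{s.t.}\quad x\in M_1:=\{x\in X\mid f(x,y,v)\ge 0\ \ \forall y\in Y,\ \forall v\in H(x)\}. \tag{1}$$

Unless stated otherwise, $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are nonempty and convex, $h:X\to\mathbb R$ is a function, $f:X\times Y\times Y\to\mathbb R$ is continuous, and $H:X\rightrightarrows Y$ is continuous with nonempty compact values. A related program with equilibrium constraints is

$$\min_{x,y}\ h(x,y)\quad\text{s.t.}\quad (x,y)\in M^0:=\{(x,y)\in X\times Y\mid y\in H(x),\ f(x,y,t)\ge0\ \ \forall t\in H(x)\}. \tag{2}$$

KKM methods were applied to the feasibility of such programs in [1] and [9]. The basic result of Lin and Still [9, Theorem 2] concerns (1). Its proof imports three results: a continuity theorem for composed set-valued maps [10], a coincidence theorem [8] and a maximal element theorem [3]. We know of no other proof of that result, and of no earlier correction.

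Our purpose is to give a proof that needs none of these tools. The literal statement cannot be proved, since it has counterexamples. We therefore work with the convexity property on which the original proof rests, and we restore an inclusion that appears in the parallel Theorem 5 of [9]. No other assumption is added, and all conclusions are obtained. References to [9] are to the manuscript of December 22, 2005.

The ideas behind the feasibility argument are classical. Intersecting the solution sets of single constraints is Fan's method [4]. For set-valued inequalities it is used by László and Viorel [7], who extend results of Kristály and Varga [6]. Localizing to compact convex sets is the usual way to handle the coercivity condition; see Park [11], and, for the maps of Chang and Yen [2], Lin, Ansari and Wu [8]. We claim no new intersection principle. The simplification is to apply the KKM property directly to the constraint sets, and to obtain the minimizer from the Weierstrass theorem alone.

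Section 2 compares the printed assumptions with the corrected ones. Section 3 gives the counterexamples. Section 4 contains the proof, which is independent of Section 3, and an application to (2). Definitions are collected in the Appendix.

## 2 Comparison between the assumptions

For $y\in Y$ and $x\in X$ put

$$S(y)=\{x\in X\mid f(x,y,v)\ge0\ \ \forall v\in H(x)\},\qquad A(x)=\{y\in Y\mid x\notin S(y)\}.$$

Thus $M_1=\bigcap_{y\in Y}S(y)$. In this notation, Theorem 2 of [9] involves a map $T\in KKM(Y,X)$ and the following conditions.

**(i)** $T(C)$ is compact whenever $C\subset Y$ is compact.

**(ii)** $T(y)\subset S(y)$ for all $y\in Y$.

**(P)** $y\mapsto f(x,y,v)$ is quasiconvex for all $(x,v)\in X\times Y$. (In [9] this is part of (ii).)

**(iii)** There is a compact $K\subset X$ such that every finite $N\subset Y$ lies in a compact convex $L\subset Y$ with
$$T(L)\cap\bigcap_{y\in L}S(y)\subset K .$$

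**(iv)** $h$ is lower semicontinuous (lsc) and quasiconvex.

**(v)** There is a compact $D\subset M_1$ such that, for every finite $Q\subset M_1$, some compact convex $L_Q\subset M_1$ satisfies $\operatorname{argmin}_{L_Q}h\subset D$.

The inclusions in (iii) and (v) are the contrapositives of the conditions written in [9]. The theorem makes three assertions:

1. Under (i), (ii), (P) and (iii), the set $M_1$ is nonempty.
2. If also $H$ is convex and $f$ is quasiconcave in $(x,v)$ for each $y$, then $M_1$ is convex.
3. If all six conditions hold and $M_1$ is convex, then (1) has a solution.

**The quasiconvexity condition.** Let $F(x,y)=f(x,y,H(x))$ and $\psi(x,y)=\min F(x,y)$. The proof in [9] takes quasiconvexity to give, for every $z$ in a segment $[y_1,y_2]\subset Y$,

$$F(x,y_j)\subset F(x,z)+\mathbb R_+\quad\text{for } j=1\text{ or } j=2 .$$

Since $F(x,z)+\mathbb R_+=[\psi(x,z),\infty)$, this is precisely the condition

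**(E)** $y\mapsto\psi(x,y)$ is quasiconvex for all $x\in X$.

A minimum of quasiconvex functions need not be quasiconvex, and (E) does not follow from (P). As $A(x)=\{y\mid\psi(x,y)<0\}$, condition (E) implies the weaker condition

**(C)** $A(x)$ is convex for all $x\in X$.

We shall use (C) in place of (P).

**The coercivity condition.** Nothing in (v) ties $L_Q$ to $Q$. The corresponding condition in [9, Theorem 5(b)] indicates that the intended assumption is

**(v′)** Condition (v) holds with $Q\subset L_Q$.

## 3 The problem under the printed assumptions

The first example shows that (P) does not give feasibility, even with the extra assumptions of the second assertion.

**Example 1.** Take $X=Y=[0,1]$, $H(x)=[0,1]$, $T(y)=\{y\}$ and

$$f(x,y,v)=\min\{0,\ y-x+2(1-v),\ x-y+2v\}.$$

The map $H$ is continuous and convex, and $f$ is continuous and concave. By Lemma 2 of the Appendix, $T\in KKM(Y,X)$. Condition (i) is clear, (ii) follows from $f(y,y,v)=0$, and (iii) holds with $K=L=[0,1]$.

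For $v\ge\frac12$ the third entry of the minimum is nonnegative, so $f$ is nondecreasing in $y$. For $v\le\frac12$ the second entry is nonnegative, so $f$ is nonincreasing in $y$. Hence (P) holds. However,

$$f(x,0,1)=-x\qquad\text{and}\qquad f(x,1,0)=x-1$$

are never both nonnegative. So $M_1=\emptyset$.

The second example shows that (v) does not give a minimizer, even for a feasible program.

**Example 2.** Take $X=\mathbb R$, $Y=\{0\}$, $H(x)=\{0\}$, $T(0)=\{0\}$, $f=0$ and $h(x)=x$. Then $M_1=\mathbb R$. Conditions (i)–(v), (P) and (E) hold with $K=L=D=L_Q=\{0\}$, but $h$ has no minimizer.

The failure in Example 1 occurs for every index mapping that is not single-valued.

**Theorem 1** *Suppose that $X$ has at least two points and that $H(x_0)$ has at least two points for some $x_0\in X$. Then there are a continuous $f$ and a map $T\in KKM(Y,X)$ which satisfy (i), (ii), (P) and (iii), and for which $M_1=\emptyset$.*

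**Proof.** Choose $a\ne b$ in $H(x_0)$ and an affine function $\ell$ with $\ell(a)=0$ and $\ell(b)=1$. Put $t(y)=\min\{1,\max\{0,\ell(y)\}\}$. Since $H$ is lsc, $x_0$ has a neighborhood $U$ in $X$ such that, for all $x\in U$, the set $H(x)$ meets both $\{t<\frac12\}$ and $\{t>\frac12\}$. Choose $x_1\neq x_0$ with $[x_0,x_1]\subset U$ and define

$$\tau(y)=x_0+t(y)(x_1-x_0),\qquad T(y)=\{\tau(y)\},$$
$$f(x,y,v)=\|\tau(y)-\tau(v)\|-\|x-\tau(v)\| .$$

Continuity of $\tau$ gives (i) and, by Lemma 2, $T\in KKM(Y,X)$. The identity $f(\tau(y),y,v)=0$ gives (ii). Condition (iii) holds with $K=[x_0,x_1]$ and $L=\operatorname{co}N$. Every lower level set of $f(x,\cdot,v)$ has the form $\{y\in Y\mid t(y)\in J\}$ with a possibly empty interval $J$. This set is convex, because $t$ is a monotone function of $\ell$. So (P) holds.

Suppose $x\in M_1$. Taking $y=v$ shows that $x=\tau(v)$ for every $v$ in the nonempty set $H(x)$. Then $x\in[x_0,x_1]\subset U$ and $t$ is constant on $H(x)$, contrary to the choice of $U$. □

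## 4 Feasible points and minimizers

We now prove the corrected theorem. Part (a) applies in particular under (E).

**Theorem 2** *Let $X,Y,f,H$ be as in Section 1.*

**(a)** *If $T\in KKM(Y,X)$ and (i), (ii), (iii), (C) hold, then $M_1$ is nonempty.*

**(b)** *If $H$ is convex and $(x,v)\mapsto f(x,y,v)$ is quasiconcave for each $y\in Y$, then $M_1$ is convex.*

**(c)** *If $M_1$ is nonempty, $h$ is lsc and (v′) holds, then (1) has a solution.*

**Proof.** (a) *Step 1: the sets $S(y)$ are closed in $X$, and*

$$T(\operatorname{co}B)\subset S(B)\quad\text{for every finite } B\subset Y. \tag{3}$$

Let $x_k\in S(y)$ converge to $x\in X$, and let $v\in H(x)$. As $H$ is lsc, there are $v_k\in H(x_k)$ with $v_k\to v$. Hence $f(x,y,v)=\lim f(x_k,y,v_k)\ge0$, and so $x\in S(y)$.

Next let $z\in\operatorname{co}B$ and $x\in T(z)$. By (ii), the convex set $A(x)$ does not contain $z$. It therefore omits some $y\in B$, which means $x\in S(y)$. This proves (3).

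*Step 2: the sets $S(y)$ have a common point.* Fix a finite $N\subset Y$, take $L\supset N$ from (iii), and put

$$G(y)=\begin{cases}T(L)\cap S(y), & y\in L,\\ X, & y\in Y\setminus L.\end{cases}$$

By (i) and Step 1, $G(y)$ is compact for $y\in L$. In particular, all values of $G$ are closed in $X$. For every finite $B\subset Y$ we have $T(\operatorname{co}B)\subset G(B)$. Indeed, if $B\subset L$ this follows from (3) and $\operatorname{co}B\subset L$, and otherwise $G(B)=X$.

By the definition of $KKM(Y,X)$, the values of $G$ have the finite intersection property. So the compact sets $G(y)$, $y\in L$, have a common point. By (iii), this point lies in $K\cap\bigcap_{y\in N}S(y)$. Since $N$ was arbitrary, the compact sets $K\cap S(y)$, $y\in Y$, have the finite intersection property. Their intersection $K\cap M_1$ is therefore nonempty.

(b) Let $x=\lambda x_1+(1-\lambda)x_2$ with $x_1,x_2\in M_1$ and $\lambda\in[0,1]$. By convexity of $H$, any $v\in H(x)$ equals $\lambda v_1+(1-\lambda)v_2$ for some $v_j\in H(x_j)$. Thus, for all $y\in Y$,

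$$f(x,y,v)\ge\min\{f(x_1,y,v_1),\,f(x_2,y,v_2)\}\ge0 .$$

(c) For $x\in M_1$, let $d_x$ minimize $h$ on the compact set $L_{\{x\}}$, which contains $x$. Then $h(d_x)\le h(x)$, and $d_x\in D$ by (v′). In particular, the compact set $D\subset M_1$ is nonempty. A minimizer $\bar x$ of $h$ on $D$ satisfies $h(\bar x)\le h(d_x)\le h(x)$ for all $x\in M_1$. □

**Remark.** The KKM property of $T$ is a hypothesis, here as in [9], and it is applied once. The proof uses no fixed point theorem, and not even the KKM lemma. The limit in Step 1 replaces [9, Lemma 5], and Step 2 replaces the coincidence theorem [9, Lemma 6]. Setting $G=X$ outside $L$ is the standard device for restricting the KKM property to a convex subset. Part (c) replaces the maximal element theorem [9, Lemma 8]. It uses no convexity property of $h$, $M_1$ or $L_Q$, and needs (v′) only for one-point sets $Q$.

In several cases the printed condition (P) is sufficient.

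**Corollary 1** *Let $T\in KKM(Y,X)$, and let (i), (ii), (P) and (iii) hold. If $H$ is single-valued, or $f$ is independent of $v$, or $f$ is independent of $y$, then $M_1\ne\emptyset$.*

**Proof.** In each case $\psi(x,\cdot)=f(x,\cdot,v)$ for some $v\in H(x)$. So (P) implies (E), and Theorem 2(a) applies. □

Together with Theorem 1, this determines the index mappings for which the printed assertion is valid. Fix $X$ with at least two points, $Y$ and $H$. Then the first assertion of Section 2 holds for all admissible $f$ and $T$ if and only if $H$ is single-valued, and that case is covered by Theorem 2.

The same argument treats (2). The next result contains [9, Theorem 5(b)], which needs no correction.

**Theorem 3** *In place of the standing assumptions on $f$ and $H$, suppose that the following hold for some $x\in X$:*

1. *The set $Z=H(x)$ is nonempty, convex and closed in $Y$, and $f(x,\cdot,t)$ is upper semicontinuous for each $t\in Z$.*
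2. *The function $f(x,\cdot,\cdot)$ is properly quasimonotone on $Z$.*
3. *There is a compact $K_x\subset Y$ such that every finite $N\subset Z$ lies in a compact convex $L\subset Z$ for which each $y\in L\setminus K_x$ admits $t\in L$ with $f(x,y,t)<0$.*

*Then $M^0\neq\emptyset$. If moreover $h:X\times Y\to\mathbb R$ is lsc and (v′) holds with $M^0$ in place of $M_1$, then (2) has a solution.*

**Proof.** For $t\in Z$ put $\tilde S(t)=\{y\in Z\mid f(x,y,t)\ge0\}$. These sets are closed in $Z$ by assumption 1. By assumption 2, $\operatorname{co}B\subset\tilde S(B)$ for every finite $B\subset Z$. Thus the conclusions of Step 1 hold for $\tilde S$, with $Z$ in place of both $X$ and $Y$, and with $T$ the identity of $Z$.

This $T$ satisfies (i) and has the KKM property by Lemma 2. Assumption 3 gives (iii) with $K=K_x\cap Z$. Step 2 uses nothing else, so it yields a point $y\in\bigcap_{t\in Z}\tilde S(t)$. Then $(x,y)\in M^0$. The proof of Theorem 2(c) applies unchanged to $M^0$. □

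## 5 Appendix

Finite sets are taken to be nonempty, and $\operatorname{co}B$ is the convex hull of $B$. For a set-valued map $G$ we write $G(B)=\bigcup_{y\in B}G(y)$. The sets $X$ and $Y$ carry their relative topologies.

A map $H:X\rightrightarrows Y$ is *lsc* if $\{x\mid H(x)\cap V\ne\emptyset\}$ is open for every open $V\subset Y$. For a map with nonempty values, this means that $\operatorname{dist}(v,H(x_k))\to0$ whenever $x_k\to x$ in $X$ and $v\in H(x)$. Continuous maps are lsc by definition. In the terminology of [9], $H$ is *convex* if

$$H(\lambda x_1+(1-\lambda)x_2)\subset\lambda H(x_1)+(1-\lambda)H(x_2)\qquad\forall x_1,x_2\in X,\ \lambda\in[0,1].$$

A function is *quasiconvex* if its lower level sets are convex, and *quasiconcave* if its upper level sets are convex. Again following [9], $\varphi:Z\times Z\to\mathbb R$ is *properly quasimonotone* if $\max_{t\in B}\varphi(y,t)\ge0$ for all finite $B\subset Z$ and all $y\in\operatorname{co}B$.

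The class $KKM(Y,X)$ was introduced by Chang and Yen [2]. A map $T:Y\rightrightarrows X$ belongs to it if the following holds: whenever $G:Y\rightrightarrows X$ satisfies $T(\operatorname{co}B)\subset G(B)$ for all finite $B\subset Y$, the closures $\overline{G(y)}$ in $X$ have the finite intersection property.

The next two facts are classical. They are used only in Section 3 and in Theorem 3.

**Lemma 1** *(KKM lemma, [5], [4]) Let $Y\subset\mathbb R^m$ be convex. Let $R:Y\rightrightarrows Y$ have values closed in $Y$, with $\operatorname{co}B\subset R(B)$ for all finite $B\subset Y$. Then the values of $R$ have the finite intersection property.*

**Lemma 2** *If $\tau:Y\to X$ is continuous, then $y\mapsto\{\tau(y)\}$ belongs to $KKM(Y,X)$.*

**Proof.** Given $G$ as in the definition, apply Lemma 1 to $R(y)=\tau^{-1}(\overline{G(y)})$. A common point of finitely many $R(y)$ is mapped by $\tau$ into each of the corresponding sets $\overline{G(y)}$. □
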